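# Sharp Thresholds for Marginal Inference in Multi-class Log-supermodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class log-supermodular models express label consistency over regions of any size, but the variational methods designed for them do not guarantee accurate marginals. We prove two sharp thresholds for when such a guarantee is possible.

The first concerns arbitrary submodular energies. We define the *elasticity* of an energy, a quantity that does not depend on the unary terms. At elasticity at most 1, Gibbs sampling gives all marginals and the partition function to relative error $\epsilon$ in polynomial time, for any interaction order and any number of classes. At every fixed elasticity above 1, even coarse inference needs exponentially many queries, and it is NP-hard for explicit three-class models. The spectral gap bound below 1 holds on the bases of every matroid.

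The second threshold is specific to the prior. For every twice continuously differentiable concave cardinality potential on large superpixels, inference is tractable below the weight at which the mean-field free energy loses convexity, however the superpixels overlap. Above that weight it is NP-hard, already with three classes and two layers of superpixels.

## 1 Introduction

A segmentation model is most useful when it reports its uncertainty along with its decision. This requires marginals, which are expensive once a potential involves thousands of pixels. Building on the binary models of Djolonga & Krause (2014), Zhang (2015) encodes a multi-class labeling as a basis of a partition matroid and scores it with a submodular function. The thesis gives a scalable variational method and applies it to concave cardinality potentials on several layers of superpixels. It leaves open whether the true marginals of such models can be computed, by that method or any other.

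Three classes of results bear on this question. The first is variational. Modular bounds (Djolonga & Krause, 2014), perturbation bounds (Shpakova & Bach, 2016) and mean-field estimates (Jain et al., 2019) control the log-partition function, with errors that grow with the model. For *binary* log-supermodular models, Liu & Yin (2026) recently obtained arbitrary relative accuracy in time $\exp(\tilde O(N^{1/3}))$.

The second class analyzes Gibbs sampling. Rebeschini & Karbasi (2015) and Gotovos et al. (2015) treat binary submodular models. Li et al. (2016) treat matroid constraints, with bounds exponential in the deviation from modularity. More general criteria ask for small worst-case pairwise influences (Leake & Oveis Gharan, 2025) or a small Hessian norm (Anari et al., 2024). On the priors of the thesis, these quantities can grow linearly with the size of a superpixel (Section 3.2). The criterion closest to ours is Theorem 1.8 of Chen et al. (2025) for downward-closed set families. For unconstrained binary models, our condition implies theirs after complementing sets. Their mixing bound depends on the unary terms, and the bases of a matroid are not downward closed.

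The third class proves hardness. Goldberg & Jerrum (2007) show that the three-class ferromagnetic Potts model with unary terms is hard when the coupling strength is unrestricted. Sharp thresholds are known for pairwise two-state systems, in terms of degree (Sly, 2010; Sly & Sun, 2014) or spectral width (Eldan et al., 2022; Galanis et al., 2024).

In this paper, we make algorithms and hardness meet for higher-order multi-class models. Our algorithms use the Bochner method (Boudou et al., 2006), which Chen & Liu (2026) apply to down-up walks and Wang (2026) combines with a two-spin estimate for Ising models. The new ingredient is a two-element inequality valid for any alphabet, any matroid and any coupling strength. It compares the model with a reference measure that may be chosen afresh in every context. Submodularity supplies one choice and the label histogram of a superpixel supplies another. Each choice leads to a sharp threshold.

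**Contributions.**

- For arbitrary submodular energies, accurate inference takes polynomial time at elasticity $\kappa\le1$ and is intractable at every fixed $\kappa>1$ (Theorem 1).
- On any matroid of rank $N$, the Gibbs sampler has spectral gap at least $(1-\kappa)/N$. The case $\kappa=0$ is the bound of Anari et al. (2019) for weighted bases.
- For every $C^2$ concave cardinality potential on large superpixels and every $L\ge3$, the computational threshold equals the convexity threshold of the mean-field free energy (Theorem 2).
- Below the latter threshold, a convex program returns marginals whose average KL error is inversely proportional to the superpixel size.

## 2 Preliminaries: submodularity and Gibbs sampling

There are $N$ pixels and $L$ classes. The ground set is $V=\{v_{i,l}\}$, and a labeling $x$ is identified with $A_x=\{v_{i,x_i}:i\le N\}$. These sets form the bases $\mathcal M$ of a partition matroid. Given $F:2^V\to\mathbb R$, the model is

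$$\mu(A)=e^{-F(A)}/Z,\qquad A\in\mathcal M .$$

We write $\mu_i$ for the marginal of pixel $i$, $\Delta$ for the probability simplex on the classes, and $H$ for entropy. For distinct $u,v\in A\subseteq V$, let

$$J^F_A(u,v)=F(A-u)+F(A-v)-F(A)-F(A-u-v).$$

The function $F$ is submodular if and only if all these numbers are non-negative. Algorithms access $F$ through its values and use real arithmetic.

**Gibbs sampling.** Let $\mathcal M$ be the bases of any matroid of rank $N\ge2$. The Gibbs sampler removes a uniformly random $u\in A$ and draws a new basis from $\mu$ conditioned on containing $A-u$. For labelings, it resamples one pixel. Put

$$D_uf(A)=f(A)-\mathbb E_{B\sim\mu}[f(B)\mid B\supseteq A-u],\qquad \mathcal Df(A)=\sum_{u\in A}D_uf(A).$$

The transition operator $I-\mathcal D/N$ is reversible, irreducible and positive semidefinite, and

$$\mathcal E(f):=\mathbb E[f\,\mathcal Df]=\mathbb E\sum_{u\in A}(D_uf)^2 .$$

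Let $\gamma$ be the smallest positive eigenvalue of $\mathcal D$. Equivalently, it is the best constant in $\gamma\operatorname{Var}f\le\mathcal E(f)$. From a start $A_0$, the sampler is within total variation distance $\epsilon$ of $\mu$ after

$$O\Big(\frac N\gamma\log\frac1{\epsilon\,\mu(A_0)}\Big)\ \text{steps.}\tag{2.1}$$

**Inference tasks.** *Accurate inference* means sampling within total variation distance $\epsilon$, and estimating $Z$ and every marginal probability within a factor $1\pm\epsilon$, in randomized time $\mathrm{poly}(N,L,1/\epsilon)$. It suffices to sample from the model and from all its conditionings on labels (Jerrum et al., 1986).

*$\epsilon$-coarse inference* means either estimating $\log Z$ within $\epsilon N$, or returning $w\in\Delta^N$ with $\frac1N\sum_i\|w_i-\mu_i\|_1\le\epsilon$. Our lower bounds apply to each of these two tasks separately.

## 3 Measuring the strength of a prior

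### 3.1 Approach

**Elasticity.** For submodular $F$, define

$$\kappa(F)=\max_{A\in\mathcal M}\ \max_{u\in A}\ \sum_{v\in A-u}\big(e^{J^F_A(u,v)}-1\big).\tag{3.1}$$

Adding $u$ to $A-u$ multiplies the weight $e^{-F}$ by some factor. The summand in (3.1) is the relative increase of that factor caused by the presence of $v$. Elasticity at most 1 therefore says that the attraction of a label grows at most linearly in its support. Adding a modular function, such as unary terms, does not change $\kappa$.

**The convexity threshold.** Let $g$ be continuous, concave and not affine on $[0,1]$, and let $G(p)=\sum_lg(p_l)$. A *superpixel model* has energy

$$\sum_i\theta_i(x_i)+\sum_P\beta_P\,|P|\,G\big(p_P(x)\big).\tag{3.2}$$

Here the $\theta_i$ are arbitrary unary terms, the superpixels $P$ are arbitrary sets of pixels, $\beta_P\ge0$, and $p_P(x)\in\Delta$ is the label histogram of $P$. As a sum of modular and concave cardinality functions, (3.2) defines a submodular $F$. Its *load* is $\max_i\sum_{P\ni i}\beta_P$.

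We define

$$\beta_c=\max\{\beta\ge0:\ H-\beta G\text{ is concave on }\Delta\}.$$

This is the largest weight at which the mean-field free energy $\beta G-H$ is convex. If $g\in C^2[0,1]$, we write $k=-g''$ and $K=\max k$. Then $\beta_c$ is the best constant in

$$\beta_c\sum_lk(p_l)\,v_l^2\ \le\ \sum_{l:\,p_l>0}\frac{v_l^2}{p_l},\tag{3.3}$$

over all $p\in\Delta$ and all $v$ that sum to zero and vanish wherever $p$ does. In particular, $\beta_c\ge1/K$.

### 3.2 Examples

**Cardinality potentials of any order.** Consider unary terms plus $\sum_P\sum_l\phi_P(n_{P,l})$, where $n_{P,l}$ counts label $l$ in $P$ and $\phi_P$ is concave. Let $d_P(n)=2\phi_P(n+1)-\phi_P(n)-\phi_P(n+2)$. Suppose that

$$d_P(n)\le\lambda_P\log\frac{n+2}{n+1},\qquad \lambda_P\ge0,\qquad\sum_{P\ni i}\lambda_P\le1\ \text{ for all }i.\tag{3.4}$$

Pixels with different labels have $J^F=0$. For two pixels $i,j$ with label $l$, convexity of the exponential gives $e^{J^F}-1\le\sum_{P\ni i,j}\lambda_P/(n_{P,l}-1)$. Summing over $j$ yields $\kappa\le1$. For example, a Dirichlet–multinomial prior $\phi(n)=-\log\Gamma(n+a)$ satisfies (3.4) for every $a\ge1$.

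**Power potentials.** Zhang (2015) uses $\phi_P(n)=b_Pn^\alpha$ with $0<\alpha<1$. The function $2-(1-s)^\alpha-(1+s)^\alpha$ is a power series in $s^2$ with non-negative coefficients and no constant term. Hence it is at most $(2-2^\alpha)s^2$ on $[0,1]$. Taking $s=1/(n+1)$ gives

$$d_P(n)\le b_P(2-2^\alpha)/(n+1).\tag{3.5}$$

Since $s\log2\le\log(1+s)$, condition (3.4) holds whenever $\sum_{P\ni i}b_P\le\log2/(2-2^\alpha)$. For $\alpha=0.9$, this allows total weight $5.17$, whatever the superpixel sizes.

For comparison, take two classes, no unary terms and one superpixel of size $N$ with any fixed $b_P>0$. When all other pixels agree, the two remaining pixels have correlation bounded away from zero. The Dobrushin matrix, the pairwise spectral influence matrix and the Hessian used by Anari et al. (2024) therefore all have norm $\Omega(N)$. The bound of Li et al. (2016) is $\exp(\Omega(N^\alpha))$.

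**Convexity thresholds.** The potential $g(t)=-t^2/2$ is a Potts clique, and (3.3) gives $\beta_c=2$ for every $L\ge2$. The truncated linear potential $\min(1-t,q)$ of Kohli et al. (2009) has $\beta_c=0$ because of its kink. So do $t^\alpha$ and $(1-t)^\alpha$ in the scaling (3.2), because their curvature near a vertex of $\Delta$ dominates that of $H$.

## 4 Marginal inference below the thresholds

### 4.1 Formulation

In this subsection, $\mu$ is any positive distribution on the bases of any matroid. Call a family of numbers $J_A(u,v)=J_A(v,u)$, for $A\in\mathcal M$ and distinct $u,v\in A$, *admissible* if the following holds. For every independent set $S$ of size $N-2$, there are positive numbers $a_u$, depending on $S$, such that

$$\mu(A)=a_ua_v\,e^{J_A(u,v)}\qquad\text{whenever }A=S+u+v\in\mathcal M .$$

The family $J^F$ is admissible, with $a_u$ proportional to $e^{-F(S+u)}$. For labelings, we write $J_{ij}(x)$. Admissibility then means that, with the other pixels fixed, $\log\mu(x)-J_{ij}(x)$ is a function of $x_i$ plus a function of $x_j$.

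**Claim 1.** *Let $J$ be admissible and fix $S$ as above. For ordered pairs $(u,v)$ with $A=S+u+v\in\mathcal M$, put*

$$\pi=\mu(A),\qquad J=J_A(u,v),\qquad X=\tfrac12(D_uf+D_vf)(A),\qquad Y=\tfrac12(D_uf-D_vf)(A).$$

*Then, summing over these pairs,*

$$\sum\pi\,D_uf\,D_vf\ \ge\ -\sum\pi\big[(e^{J}-1)X^2+(e^{-J}-1)Y^2\big].$$

*Proof.* Let $\nu(u,v)=\pi e^{-J}=a_ua_v$ on these pairs, and let $\nu=0$ elsewhere. Let $m(u)=\mathbb E[f(B)\mid B\supseteq S+u]$. By adding a constant to $f$, we may assume that $\sum\nu(u,v)m(u)=0$.

Contracting $S$ leaves a matroid of rank two. Its non-loops split into parallel classes $C$, and two of them form a basis exactly when their classes differ. Thus

$$z^\top\nu z=\Big(\sum_ua_uz_u\Big)^2-\sum_C\Big(\sum_{u\in C}a_uz_u\Big)^2 ,$$

so $\nu$ has at most one positive eigenvalue, as in Anari et al. (2019). Since $\mathbf 1^\top\nu\mathbf 1>0$ and $m^\top\nu\mathbf 1=0$, we have $m^\top\nu m\le0$.

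Now $D_uf=f-m(v)$ and $D_vf=f-m(u)$, so $Y=\frac12(m(u)-m(v))$. Put $W=\frac12(m(u)+m(v))$. The inequality $m^\top\nu m\le0$ reads

$$\sum\nu W^2\le\sum\nu Y^2 .$$

By the definition of $m$,

$$0=\sum\pi\,(f-m(u))\,m(u)=\sum\pi\,(X-Y)(W+Y).$$

Exchanging $u$ and $v$ preserves $\pi$, $X$ and $W$ and reverses the sign of $Y$. Hence $\sum\pi Y^2=\sum\pi XW$. Using $2XW\le e^JX^2+e^{-J}W^2$, we obtain

$$2\sum\pi Y^2\le\sum\pi e^JX^2+\sum\nu W^2\le\sum\pi\big(e^JX^2+e^{-J}Y^2\big).$$

The claim follows because $D_uf\,D_vf=X^2+Y^2-2Y^2$. □

For $A\in\mathcal M$, define the symmetric $N\times N$ matrix

$$M_A(u,v)=\sinh J_A(u,v)\quad(u\ne v),\qquad M_A(u,u)=\sum_{v\in A-u}\big(\cosh J_A(u,v)-1\big).$$

**Claim 2.** *For every admissible $J$,*

$$\gamma\ \ge\ 1-\max_A\lambda_{\max}(M_A)\ \ge\ 1-\max_{A,\,u\in A}\sum_{v\in A-u}\big(e^{|J_A(u,v)|}-1\big).$$

*Proof.* Let $z=(D_uf(A))_{u\in A}$. The bracket in Claim 1 equals $z_uz_v\sinh J+\frac12(z_u^2+z_v^2)(\cosh J-1)$. Summing Claim 1 over $S$ therefore gives

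$$\mathbb E(\mathcal Df)^2=\mathbb E\|z\|^2+\mathbb E\sum_{u\ne v}z_uz_v\ \ge\ \mathbb E\big[z^\top(I-M_A)z\big].$$

If $f$ is an eigenfunction for $\gamma$, the left side equals $\gamma\,\mathcal E(f)=\gamma\,\mathbb E\|z\|^2$. This proves the first inequality. The second bounds $\lambda_{\max}$ by the largest absolute row sum. □

The matrix $M_A$ involves only the elements present in one basis. This avoids adding up worst cases that cannot occur together.

### 4.2 Algorithms

**Inference with Gibbs sampling.** We apply Claim 2 with three choices of $J$. The first is $J^F$.

**Claim 3.** *For submodular $F$ on any matroid, $\gamma\ge1-\kappa(F)$. For labelings with $\kappa(F)\le1$, we also have $\gamma\ge e^{-2}N^{-2}$, and accurate inference is possible.*

*Proof.* The first statement is Claim 2 with $J=J^F\ge0$.

Now let $\kappa(F)\le1$, so that $0\le J^F_A\le\log2$ for $A\in\mathcal M$. Write $E(x)=F(A_x)$. With all pixels but two fixed, admissibility gives

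$$|E(a,b)-E(a',b)-E(a,b')+E(a',b')|\le2\log2 .$$

Fix a labeling $o$. Let $o^{i\to l}$ be $o$ with pixel $i$ relabeled to $l$, and put

$$E_0(x)=E(o)+\sum_i\big(E(o^{i\to x_i})-E(o)\big).$$

Changing $o$ into $x$ one pixel at a time expresses $E(x)-E_0(x)$ as a sum of $\binom N2$ mixed differences of the form above. Thus $|E-E_0|\le N^2$.

The function $E_0$ is a constant plus a modular function. By convexity of the exponential, $F'=(1-N^{-2})F+N^{-2}E_0$ has elasticity at most $1-N^{-2}$. Its gap is therefore at least $N^{-2}$. Moreover, $|F'-F|\le1$ on $\mathcal M$.

We compare the two models as in Holley & Stroock (1987). We have

$$Z\operatorname{Var}f=\min_{t\in\mathbb R}\sum_xe^{-E(x)}(f(x)-t)^2,\qquad Z\,\mathcal E(f)=\sum_i\min_{t_i(\cdot)}\sum_xe^{-E(x)}\big(f(x)-t_i(x_{-i})\big)^2 .$$

Each quantity changes by a factor of at most $e$ when $F$ is replaced by $F'$. Hence $\gamma\ge e^{-2}N^{-2}$.

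A minimizer of $E_0$ can be found with $O(NL)$ queries and has probability at least $L^{-N}e^{-2N^2}$. So (2.1) is polynomial. Conditioning on labels only deletes non-negative terms from (3.1), so every conditional model can be sampled as well. □

The second choice centers the labels at the histogram of each superpixel. We defer the calculation to Appendix A.1.

**Claim 4.** *Let $g\in C^2[0,1]$, and let $\omega$ be the modulus of continuity of $k$. If a superpixel model has load at most $\beta$ and all $|P|\ge c\ge\max(2,2K\beta)$, then*

$$\gamma\ \ge\ 1-\frac\beta{\beta_c}-2\beta\,\omega(2/c)-\frac{4K\beta+4K^2\beta^2}c .$$

The third choice treats majority and minority labels differently. It covers Potts edges and, by reflecting (3.5), the potentials $(|P|-n)^\alpha$ used in the experiments of Zhang (2015).

**Claim 5.** *Suppose that $d_P(n)\le\lambda_P/\min(n+1,|P|-1-n)$ for $0\le n\le|P|-2$, and that $\sum_{P\ni i}\lambda_P\le\lambda$ for all $i$. Then $\gamma\ge2-e^{2\lambda}$.*

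*Proof.* For each $P\ni i,j$ and each label $l$, let $n$ count $l$ in $P\setminus\{i,j\}$. If $n+1\le|P|/2$, add $d_P(n)\mathbf 1[x_i=x_j=l]$ to $J_{ij}(x)$. Otherwise add $d_P(n)\mathbf 1[x_i\ne l,\,x_j\ne l]$. The two indicators differ by a function of $x_i$ plus a function of $x_j$, so $J$ is admissible.

Fix $x$ and $i\in P$, and sum over $j$. Terms of the first kind require $l=x_i$. There are at most $n+1$ of them, with total at most $\lambda_P$. Terms of the second kind require $l\ne x_i$ and $n_{P,l}\ge(|P|-1)/2$. Each such label gives $|P|-1-n$ terms, with total at most $\lambda_P$. There are at most two such labels. If there are two, then $x_i$ occurs only once in $P$ and the first kind is absent.

Hence $\sum_jJ_{ij}\le2\lambda$. Since $J\ge0$, we get $\sum_j(e^{J_{ij}}-1)\le e^{2\lambda}-1$, and Claim 2 applies. □

**Inference with a convex program.** For $w\in\Delta^N$, let $\bar w_P$ be the average of $w_i$ over $P$. The mean-field objective of (3.2) is

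$$\Phi(w)=\sum_i\big(H(w_i)-\langle\theta_i,w_i\rangle\big)-\sum_P\beta_P|P|\,G(\bar w_P).$$

A gap bound certifies its accuracy. Lacker et al. (2024) use functional inequalities for the same purpose on log-concave measures.

**Claim 6.** *In the setting of Claim 4, let $\delta=1-\beta/\beta_c>0$. Then $\Phi$ is strictly concave, and its maximizer $w^\star$ satisfies*

$$\frac1N\sum_i\mathrm{KL}(\mu_i\,\|\,w_i^\star)\le\frac{K\beta}{2\gamma\delta c}.$$

*Proof.* At an interior point $w$ and in a tangent direction $z$, the last term of $\Phi$ has second derivative

$$\sum_P\beta_P|P|\sum_lk(\bar w_{P,l})\bar z_{P,l}^2\ \le\ \sum_P\frac{\beta_P}{\beta_c}|P|\sum_l\frac{\bar z_{P,l}^2}{\bar w_{P,l}}\ \le\ \frac\beta{\beta_c}\sum_{i,l}\frac{z_{i,l}^2}{w_{i,l}},$$

by (3.3) and Cauchy–Schwarz. So $\Phi-\delta\sum_iH(w_i)$ is concave. The maximizer is interior because $H$ has infinite slope at the boundary. The tangent inequality at $w^\star$ gives

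$$\Phi(w^\star)-\Phi(w)\ge\delta\sum_i\mathrm{KL}(w_i\|w_i^\star).\tag{4.1}$$

The Gibbs variational principle for product measures, together with Jensen's inequality for $G$, gives $\Phi(w^\star)\le\log Z$. Let $m=(\mu_i)_i$. Subadditivity of entropy and Taylor's theorem give

$$\log Z\le\Phi(m)+\frac K2\sum_P\beta_P|P|\sum_l\operatorname{Var}(p_{P,l}).$$

We have $\sum_l\operatorname{Var}(p_{P,l})\le\gamma^{-1}\sum_l\mathcal E(p_{P,l})\le1/(\gamma|P|)$, and $\sum_P\beta_P\le\beta N/c$. Thus $\Phi(w^\star)-\Phi(m)\le K\beta N/(2\gamma c)$. Now apply (4.1) with $w=m$. □

## 5 Sharpness of the thresholds

### 5.1 Hardness above the thresholds

The first lower bound is unconditional. It hides a labeling from the oracle, in the manner of Svitkina & Fleischer (2011). The proof is in Appendix A.2.

**Claim 7.** *For all $\kappa_0>1$ and $L\ge2$, there is $\epsilon>0$ such that $\epsilon$-coarse inference for submodular $F$ with $\kappa(F)\le\kappa_0$ requires $e^{\Omega(N)}$ queries, even with success probability $2/3$.*

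The second lower bound concerns explicit models. A *two-layer model with parameters $(\beta,c)$* consists of two partitions of the pixels into superpixels of size $c$, each superpixel having weight $\beta/2$.

**Claim 8.** *Let $g$ be Lipschitz, $L\ge3$ and $\beta>\beta_c$. There is $\epsilon>0$ such that, for every sufficiently large fixed $c$, $\epsilon$-coarse inference is NP-hard for two-layer models with parameters $(\beta,c)$ and bounded unary terms.*

The proof is in Appendix A.3. It follows the strategy of Sly (2010) and Sly & Sun (2014), in which gadgets with two phases encode a maximum cut. Galanis et al. (2024) use mean-field gadgets in this way for Ising models. In our setting the phases must be extracted from an arbitrary failure of concavity, and repulsion must be built from attractive potentials.

### 5.2 The two thresholds

**Theorem 1.** *Consider multi-class log-supermodular models with elasticity at most $\kappa_0$.*

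1. *If $\kappa_0\le1$, Gibbs sampling gives accurate inference.*
2. *If $\kappa_0>1$ and $L\ge2$, then for some $\epsilon>0$, $\epsilon$-coarse inference requires $e^{\Omega(N)}$ queries.*
3. *If $\kappa_0>1$ and $L\ge3$, then for some $\epsilon>0$, $\epsilon$-coarse inference is NP-hard for two-layer models with superpixels of constant size.*

*Proof.* Parts 1 and 2 are Claims 3 and 7. For part 3, choose $\tau>0$ and $\beta$ with $1+2\tau<\beta<\kappa_0$. Let $g(t)=-(t+\tau)\log(t+\tau)$, so that $k(t)=1/(t+\tau)$. Taking $p=(\frac12,\frac12,0,\dots)$ and $v=(1,-1,0,\dots)$ in (3.3) gives $\beta_c\le1+2\tau$. Hence Claim 8 applies.

It remains to bound the elasticity of the hard instances. Suppose a superpixel contains $n\ge2$ pixels of one label. It contributes at most $(\beta/2)/(n-2+\tau c)$ to $J^F$ for each pair of them. For $c\ge1/\tau$, every row sum of $J^F$ is therefore at most $\beta$, and every entry is at most $\beta/(\tau c)$. Thus $\kappa\le\beta e^{\beta/(\tau c)}\le\kappa_0$ for large $c$. □

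**Theorem 2.** *Fix a concave, non-affine $g\in C^2[0,1]$ and the number of classes $L$. Consider superpixel models with load at most $\beta$, arbitrary unary terms and all $|P|\ge c$. The following hold once $c$ exceeds a constant independent of $N$.*

1. *If $\beta=(1-\delta)\beta_c$ with $\delta>0$, then $\gamma\ge\delta/2$ and Gibbs sampling gives accurate inference. The maximizer of the concave objective $\Phi$ has average KL error at most $K\beta/(\delta^2c)$.*
2. *If $\beta>\beta_c$ and $L\ge3$, then for some $\epsilon>0$ independent of $c$, $\epsilon$-coarse inference is NP-hard, already with two layers.*

*Proof.* Claim 4 gives $\gamma\ge\delta/2$ for large $c$. The bound is uniform in the unary terms, so it passes to conditionings by taking limits. The oscillation of $G$ on $\Delta$ is at most $K/2$. A labeling that minimizes the unary terms therefore has probability at least $L^{-N}e^{-\beta KN/2}$, also after conditioning, and (2.1) is polynomial. The remaining statements are Claims 6 and 8. □

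## 6 Conclusion

We have identified two sharp boundaries for marginal inference in multi-class log-supermodular models. Over all submodular energies, the boundary is linear growth of attraction. For a given smooth cardinality prior on large superpixels, it is convexity of the mean-field free energy. Both positive results come from one two-element inequality, and neither deteriorates with the order of the potentials.

**Future work.** Theorem 2 leaves open the critical case $\beta=\beta_c$, the exact threshold for small superpixels, and the two-class case above $\beta_c$, where the subexponential algorithm of Liu & Yin (2026) applies. Claim 5 holds at every size, but we do not claim that its constant is optimal. The weights in the experiments of Zhang (2015) lie outside its range. Since our hardness results use adversarial unary terms, it remains to find properties of natural images that make such strong priors tractable.

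## A Appendix

### A.1 Proof of Claim 4

Fix $P$ with $m=|P|$, and distinct $i,j\in P$. Let $p=p_P(x)$, and let $p'=p-(e_{x_i}+e_{x_j})/m$, where $e_l$ is a unit vector. The vector $p'$ does not depend on $x_i$ or $x_j$. Put

$$\tilde k_l=m^2\big(2g(p'_l+1/m)-g(p'_l)-g(p'_l+2/m)\big).$$

This is a value of $k$ on $[p'_l,p'_l+2/m]$. That interval contains $p_l$, so $|\tilde k_l-k(p_l)|\le\omega(2/m)$.

With the other pixels fixed, $P$ contributes $(\beta_P/m)\sum_l\tilde k_l\mathbf 1[x_i=x_j=l]$ to $\log\mu$, up to a function of $x_i$ plus a function of $x_j$. Hence $J_{ij}=\sum_{P\ni i,j}J^P_{ij}$ is admissible, where

$$J^P_{ij}=\frac{\beta_P}m\sum_l\tilde k_l\,(e_{x_i}-p')_l\,(e_{x_j}-p')_l .$$

We compare it with the following matrix, which is defined also for $i=j$:

$$\hat J^P_{ij}=\frac{\beta_P}m\sum_lk(p_l)\,(e_{x_i}-p)_l\,(e_{x_j}-p)_l .$$

All the centered vectors have Euclidean norm at most $\sqrt2$ and entries in $[-1,1]$. Also $\|p-p'\|_1=2/m$. Therefore

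$$|J^P_{ij}|\le\frac{2K\beta_P}m,\qquad|J^P_{ij}-\hat J^P_{ij}|\le\frac{\beta_P}m\Big(2\omega(2/m)+\frac{4K}m\Big).\tag{A.1}$$

Let $z\in\mathbb R^N$, let $\bar z$ be its mean on $P$, and put $v=\sum_{i\in P}z_i(e_{x_i}-p)$. Then $v_l=\sum_{i\in P:\,x_i=l}(z_i-\bar z)$. So $v$ sums to zero and vanishes wherever $p$ does. The diagonal of $\hat J^P$ is non-negative. By (3.3) and Cauchy–Schwarz,

$$\sum_{i\ne j\in P}\hat J^P_{ij}z_iz_j\le\frac{\beta_P}m\sum_lk(p_l)v_l^2\le\frac{\beta_P}{\beta_c}\sum_{l:\,p_l>0}\frac{v_l^2}{mp_l}\le\frac{\beta_P}{\beta_c}\sum_{i\in P}(z_i-\bar z)^2\le\frac{\beta_P}{\beta_c}\sum_{i\in P}z_i^2 .$$

Sum over $P$, and bound the error in (A.1) by its row sums. The matrix $J$, with zero diagonal, then satisfies

$$\lambda_{\max}(J)\le\beta/\beta_c+2\beta\,\omega(2/c)+4K\beta/c .$$

By (A.1), we also have $|J_{ij}|\le2K\beta/c\le1$ and $\sum_j|J_{ij}|\le2K\beta$. The absolute row sums of $M_{A_x}-J$ are therefore

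$$\sum_j\big(e^{|J_{ij}|}-1-|J_{ij}|\big)\le\sum_jJ_{ij}^2\le4K^2\beta^2/c .$$

Claim 2 completes the proof. □

### A.2 Proof of Claim 7

First let $L=2$. Put $\iota(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)=r^2/2+O(r^4)$. Choose $b\in(1,\kappa_0)$, and then $r\in(0,1)$ so small that $b(1+r)<\kappa_0$ and $br^2/2>\iota(r)$. For a sufficiently small $\eta>0$, there is a smooth function $\psi$ such that

- $\psi=0$ on $(-\infty,\eta]$;
- $0\le\psi''\le1$, and $\psi''=0$ outside $[\eta,r]$;
- $b\,\psi(r)>\iota(r)$.

Choose $\sigma(v_{i,1})=-\sigma(v_{i,2})\in\{\pm1\}$ uniformly and independently over $i$, and let $\sigma(A)=\sum_{v\in A}\sigma(v)$. Define

$$F_0(A)=-\frac{b|A|^2}{2N},\qquad F_\sigma(A)=F_0(A)-bN\,\psi\big(\sigma(A)/N\big).$$

For every $A\subseteq V$, with $t=\sigma(A)/N$, the mean value theorem gives

$$J^{F_\sigma}_A(u,v)=\frac bN\big(1+\sigma(u)\sigma(v)\psi''(t')\big)\qquad\text{for some }t'\text{ with }|t'-t|\le2/N .$$

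This is non-negative, so $F_\sigma$ is submodular. For $A\in\mathcal M$, the sum in (3.1) equals

$$b\big(1+\sigma(u)\,t\,\psi''(t)\big)+O(1/N)\le b(1+r)+O(1/N).$$

Thus $\kappa(F_\sigma)\le\kappa_0$ for large $N$. Similarly, $F_0$ is submodular with $\kappa(F_0)\le\kappa_0$.

The function $F_0$ is constant on $\mathcal M$. A fraction $e^{-N\iota(r)-O(\log N)}$ of the labelings have $\sigma(A)\ge rN$, and $\psi$ is non-decreasing. Hence $Z_\sigma/Z_0=e^{\Omega(N)}$. Since $F_\sigma=F_0$ on $\{\sigma(A)\le\eta N\}$, this event has probability at most $Z_0/Z_\sigma$ under $F_\sigma$. The marginals under $F_\sigma$ therefore satisfy

$$\sum_{i,l}\sigma(v_{i,l})\mu_i(l)\ge(\eta-o(1))N.\tag{A.2}$$

For each fixed $A\subseteq V$, the value $\sigma(A)$ is a sum of at most $N$ independent signs. Hoeffding's inequality gives $\Pr_\sigma[F_\sigma(A)\ne F_0(A)]\le e^{-\eta^2N/2}$. Consider an algorithm making at most $e^{\eta^2N/4}$ queries. Fix its coins and take a union bound over its queries on $F_0$. With probability $1-o(1)$, it returns the same answer on $F_\sigma$ as on $F_0$.

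For small $\epsilon$, it therefore cannot estimate both log-partition functions within $\epsilon N$ with probability $2/3$. If it returns marginals $w$ on $F_0$, then $w$ is independent of $\sigma$, so $\sum\sigma(v_{i,l})w_{i,l}=o(N)$ with probability $1-o(1)$. By (A.2), its average error on $F_\sigma$ is then at least $\eta-o(1)$.

For $L>2$, let $|A|$ and $\sigma(A)$ count only the first two classes, and give every other element modular cost $N^2$. The elasticity bounds still hold, $Z_0$ changes by a factor $1+o(1)$, and $Z_\sigma$ does not decrease. The same argument applies. □

### A.3 Proof of Claim 8

We first turn the model into an optimization problem. We then construct a gadget with two phases and a link that makes the phases repel.

The concave Lipschitz function $g$ is the minimum of a compact family of affine functions. Constants can be absorbed into linear functions on $\Delta$. So there is a compact set $\mathcal Y\subset\mathbb R^L$, invariant under permutations of the classes, such that

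$$-\tfrac\beta2G(p)=\max_{y\in\mathcal Y}\langle y,p\rangle\qquad(p\in\Delta).$$

We call $a_i=-\theta_i$ the *reward* of pixel $i$, and write

$$\ell_a(y,y')=\log\sum_le^{a_l+y_l+y'_l}.$$

**Lemma 1.** *In a two-layer model, let pixel $i$ lie in the superpixels $P(i)$ and $P'(i)$. Let $\Theta$ be the maximum of $\sum_i\ell_{a_i}(y_{P(i)},y_{P'(i)})$ over all choices of $y_P\in\mathcal Y$. Then*

$$0\le\log Z-\Theta\le\frac{2N}c\,L\log(c+1).$$

*Proof.* We have

$$Z=\sum_xe^{\sum_ia_i(x_i)}\prod_P\max_{y\in\mathcal Y}e^{\sum_{i\in P}y(x_i)} .$$

Fixing each $y_P$ makes the sum factorize over pixels, which gives the lower bound. For the upper bound, choose one maximizing $y$ for each of the at most $(c+1)^L$ histograms, and replace each maximum by a sum over these vectors. There are $2N/c$ superpixels. □

**Two phases.** The function $\Psi=H-\beta G$ is not concave, so it lies strictly below its concave envelope at some interior point $p^0$. A supporting hyperplane of the envelope at $p^0$ gives $h\in\mathbb R^L$ with $\max_\Delta(\Psi+\langle h,\cdot\rangle)=0$. The set $\mathcal O$ of maximizers is compact. By Carathéodory's theorem, $p^0$ lies in its convex hull, while $p^0\notin\mathcal O$. Hence $\mathcal O$ is not convex, and there are distinct $p^+,p^-\in\mathcal O$ whose open segment avoids $\mathcal O$.

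For $\xi=(y,y')\in\mathcal Y^2$, let $p(\xi)\in\Delta$ be proportional to $e^{h+y+y'}$. We have

$$\ell_h(y,y)=\max_{p\in\Delta}\big(H(p)+\langle h+2y,p\rangle\big),$$

with unique maximizer $p(y,y)$. Maximizing jointly over $y$ and $p$ shows two things. First, $\max_y\ell_h(y,y)=0$. Second, the maximizing vectors $y$ correspond bijectively to the points $p\in\mathcal O$, through $p=e^{h+2y}$.

By Cauchy–Schwarz, $\ell_h(y,y')\le0$, with equality exactly when $y=y'$ is such a maximizer. Let $\tilde{\mathcal O}\subset\mathcal Y^2$ be the zero set of $\ell_h$, and let $\xi^\pm=(y^\pm,y^\pm)\in\tilde{\mathcal O}$ correspond to $p^\pm$.

The set $\tilde{\mathcal O}$ may contain many other points. The next lemma removes them by mixing pixels with slightly different rewards.

**Lemma 2.** *Let $B^\pm$ be disjoint open balls of radius $\rho$ around $\xi^\pm$. There is an average $\Lambda$ of finitely many functions $\ell_a$ whose set of maximizers on $\mathcal Y^2$ is contained in $B^+\cup B^-$ and meets both balls.*

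*Proof.* Choose $b_0$ with $\langle b_0,p^\pm\rangle=\pm1$. Let $b_1,\dots,b_{L-2}$ span the orthogonal complement of $\{p^+,p^-\}$. For $s\in[-\frac12,\frac12]$, put

$$Q_s(\xi)=\langle b_0-s\mathbf 1,p(\xi)\rangle^2+r^2\sum_{j\ge1}\langle b_j,p(\xi)\rangle^2 .$$

The minimum of $Q_s$ on $\tilde{\mathcal O}$ is at most $(1-|s|)^2$. Let $r\to\infty$, and consider a limit of parameters $s$ and minimizers $\xi$. The point $p(\xi)$ lies on the line through $p^\pm$ and satisfies $|\langle b_0,p(\xi)\rangle-s|\le1-|s|$. Points of $\mathcal O$ on this line have $|\langle b_0,p\rangle|\ge1$. So $\xi\in\{\xi^+,\xi^-\}$, and $\xi=\xi^\pm$ when $s=\pm\frac12$.

By compactness, we can fix $r$ so that for every $s$ the minimizers lie in $B^+\cup B^-$, and lie in $B^\pm$ when $s=\pm\frac12$.

For small $\tau>0$, with the logarithm taken coordinatewise,

$$\ell_{h+\log(\mathbf 1+\tau b)}(\xi)=\ell_h(\xi)+\log\big(1+\tau\langle b,p(\xi)\rangle\big).$$

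Average this over the $2(L-1)$ vectors $\pm(b_0-s\mathbf 1)$ and $\pm rb_j$. Uniformly in $s$ and $\xi$, the result is

$$\Lambda_s=\ell_h-\frac{\tau^2}{2(L-1)}Q_s+O(\tau^4).$$

Compare a maximizer $\xi$ of $\Lambda_s$ with the points of $\tilde{\mathcal O}$, and recall that $\ell_h\le0$. This gives $\ell_h(\xi)\ge-O(\tau^2)$ and $Q_s(\xi)\le\min_{\tilde{\mathcal O}}Q_s+O(\tau^2)$. By compactness again, for small $\tau$ and every $s$, the maximizers of $\Lambda_s$ lie in $B^+\cup B^-$, and lie in $B^\pm$ when $s=\pm\frac12$.

Consider the set of $s$ with a maximizer in $B^+$ and the set of $s$ with a maximizer in $B^-$. Both are closed and non-empty, and together they cover an interval. Hence they intersect. Take $\Lambda=\Lambda_s$ for a common $s$. □

**A repulsive link.** The vector $d=y^+-y^-=\frac12\log(p^+/p^-)$ has both a positive and a negative entry. Since $L\ge3$, some three of its entries are not all equal. Among these, either the maximum or the minimum is attained only once. After renaming classes and possibly exchanging $+$ and $-$, we may assume that $d_1>\max(d_2,d_3)$. Let

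$$T(y_1,y_2,y_3,y_4,\dots)=(y_3,y_1,y_2,y_4,\dots).$$

**Lemma 3.** *There are a reward $a$, constants $c_0,c_1,c_2$ and a constant $\zeta>0$ such that, for all $s,s'\in\{\pm1\}$,*

$$\ell_a(y^s,Ty^{s'})=c_0+c_1s+c_2s'-\zeta ss' .$$

*Proof.* Every function of two signs has this form, so only the sign of $\zeta$ is at issue. First take $a=(0,0,-\infty,\dots,-\infty)$. Then

$$\ell_a(y,y')=y_2+y'_2+\log\big(1+e^{(y_1-y_2)+(y'_1-y'_2)}\big).$$

Raising $s$ from $-1$ to $1$ changes the exponent by $d_1-d_2>0$. Raising $s'$ changes it by $d_3-d_1<0$. Since $\log(1+e^t)$ is strictly convex, the mixed difference $-4\zeta$ is negative. By continuity, it remains negative when $-\infty$ is replaced by a large negative number. □

**The reduction.** For some $\epsilon_0>0$, it is NP-hard to approximate the maximum cut of an $n$-vertex graph of maximum degree 3 within $\epsilon_0n$ (Alimonti & Kann, 2000). Replace each edge by a directed path of length three. This adds exactly twice the number of edges to the maximum cut and multiplies $n$ by at most 4. After decreasing $\epsilon_0$, we may thus assume that each vertex $v$ has a type $j(v)\in\mathbb Z_3$ and that every arc raises the type by one.

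Give each vertex $v$ a superpixel $P_v$ in the first layer and $P'_v$ in the second, so that $N=cn$. In Lemma 1, write their vectors as $T^{j(v)}y_v$ and $T^{j(v)}y'_v$, and let $\xi_v=(y_v,y'_v)$. For a small $t>0$, we create three kinds of pixels, ignoring rounding for now.

1. *Links.* For each arc $u\to v$, put $tc$ pixels in $P_u\cap P'_v$ and $tc$ pixels in $P'_u\cap P_v$. All have reward $T^{j(u)}a$, with $a$ from Lemma 3. They contribute $tc\,[\ell_a(y_u,Ty'_v)+\ell_a(y'_u,Ty_v)]$.

2. *Corrections.* At the points $\xi_v=\xi^{s_v}$, the links produce a term linear in $s_v$. The difference $\ell_{a'}(\xi^+)-\ell_{a'}(\xi^-)$ can be given either sign, by concentrating $a'$ on a class where $d$ has that sign. Put $tc\,\eta_v$ pixels with a suitable reward $T^{j(v)}a'$ in $P_v\cap P'_v$ to cancel the linear term. The number $\eta_v\ge0$ and the reward $a'$ depend only on the in-degree and out-degree of $v$.

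3. *Cores.* Fill $P_v\cap P'_v$ with $m_vc$ further pixels, where $m_v=1-t(\deg v+\eta_v)$. Divide them equally among the rewards that make up $\Lambda$, permuted by $T^{j(v)}$.

Every superpixel has size $c$, and

$$\Theta/c=\max_\xi\Big[\sum_vm_v\Lambda(\xi_v)+tR(\xi)\Big],$$

where $R$ collects the links and corrections. By Lemma 3, at the points $\xi_v=\xi^{s_v}$ we have

$$R=R_0+4\zeta\operatorname{cut}(s),$$

where $R_0$ is a sum of constants determined by the degrees. Moreover, $R$ is $C$-Lipschitz in each $\xi_v$, with $C$ independent of $\rho$, $t$ and the graph.

We now fix the constants. Choose $\rho\le\zeta\epsilon_0/C$ small enough for $B^\pm$ to be disjoint, and take $\Lambda$ from Lemma 2. Let $\Lambda^\star$ be its maximum. By compactness, there is $\Gamma>0$ with $\Lambda\le\Lambda^\star-\Gamma$ outside $B^+\cup B^-$. Choose $t$ so small that all $m_v\ge\frac12$ and $tC\operatorname{diam}(\mathcal Y^2)<\Gamma/2$.

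At a maximizer, every $\xi_v$ lies in $B^+\cup B^-$, since otherwise moving it to a maximizer of $\Lambda$ would increase the objective. Conversely, for every sign vector $s$, we can choose each $\xi_v\in B^{s_v}$ with $\Lambda(\xi_v)=\Lambda^\star$. Hence

$$\Big|\Theta/c-\Lambda^\star\sum_vm_v-tR_0-4t\zeta\cdot\mathrm{maxcut}\Big|\le tC\rho\,n\le\epsilon n,\qquad\text{where }\epsilon:=t\zeta\epsilon_0 .$$

Round all group sizes down and complete each superpixel pair with core pixels. This changes $\Theta$ by $O(n)$. The construction uses finitely many real constants, all independent of the graph, and we replace them by close rationals. For large $c$, these changes and the error in Lemma 1 together contribute at most $\epsilon n$ to $c^{-1}\log Z$.

An estimate of $\log Z$ within $\epsilon N$ therefore determines the maximum cut within $3\epsilon n/(4t\zeta)<\epsilon_0n$. This proves hardness of the first coarse task.

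**Hardness of marginals.** Add $z\ge0$ to the reward of class 1 at every pixel, and let $\varphi(z)=N^{-1}\log Z(z)$. The derivative $\varphi'(z)$ is the average marginal probability of class 1. It is non-decreasing and lies in $[0,1]$.

Changing one pixel changes the original energy by at most a constant $C_0$. So $\varphi(z_0)$ differs from the normalized log-weight of the all-ones labeling by at most $Le^{C_0-z_0}$. Fix a constant $z_0$ that makes this at most $\epsilon/3$. By monotonicity, a Riemann sum with mesh at most $\epsilon/3$ approximates $\int_0^{z_0}\varphi'$ within $\epsilon/3$. Marginals with average error $\epsilon/(3z_0)$ at the finitely many mesh points thus determine $\varphi(0)$ within $\epsilon$. This proves hardness of the second coarse task, with a smaller constant. □
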